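\documentclass[twocolumn,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Self-organizing Multiagent Target Enclosing with Tuned Gains: A Short Proof and Two Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Ranjan, Sinha, and Cao that their sliding mode guidance law brings constant-speed pursuers to a common circle around a fixed target without collisions. Two counterexamples show that the theorem is false as printed: both safety and convergence can fail under its gain condition. We give a short proof of a corrected statement for the same law, without saturation. Any number of pursuers may start at any distinct points other than the target, provided they revolve in the same sense. If the gains are tuned to this initial configuration (a generic admissible common convergence rate, large switching gains, and weak repulsion), then the pursuers converge exponentially to the circle and keep a uniform positive distance from one another. The proof replaces the analysis of regions and switching modes by one differential inequality and a phase function that advances at nearly the same rate for all pursuers.
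\end{abstract}

\section{Introduction}
Many surveillance and monitoring missions ask a team of vehicles, the pursuers, to circle a target at a prescribed range. When the vehicles cannot change speed and must share one orbit, steering alone has to deliver both convergence and separation.

Early solutions to the enclosing problem rely on cyclic pursuit \cite{marshall,kim} or on guidance vector fields \cite{frew}. Later designs address collisions explicitly. The authors of \cite{franchi} give a decentralized encirclement controller with guaranteed collision avoidance. In \cite{bautista}, a vector field is combined with a control barrier function and an overtaking rule for constant-speed unicycles, while \cite{singh} applies barrier functions to vehicles that also control their speed.

Ranjan, Sinha, and Cao \cite{rsc} proposed a law that prescribes no formation and lets each pursuer react to at most one neighbor. Their main result \cite[Theorem~2]{rsc} asserts convergence without collisions. Its proof divides the plane around a pursuer into four regions, reduces swarm safety to pairwise safety, establishes a sliding mode, and then follows an alternation between two modes. We know of no other proof; the other works above concern different laws.

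Our aim is a simpler argument. The printed statement cannot be proved in full, because it is false. We therefore keep the law and the whole conclusion, and change the condition on the gains. The contributions are as follows.
\begin{enumerate}
\item We prove convergence and uniform separation from every initial configuration with distinct positions off the target and a common sense of revolution, for gains tuned to that configuration (Theorem~\ref{thm:main}). The pursuers may start on both sides of the orbit, a case set aside in \cite{rsc}. The tuning uses weak repulsion, whereas \cite{rsc} recommends strong repulsion.
\item We show why both changes are needed. Every fixed choice of gains leads three pursuers to a collision from some initial configuration (Proposition~\ref{prop:coll}). Strong repulsion, with large switching gains, prevents convergence to a crowded orbit (Proposition~\ref{prop:ring}).
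\item We give a short proof that a positive radial margin from one selected neighbor suffices for safety \cite[Theorem~1]{rsc}, for pursuers that are closing on the target with bounded accelerations (Theorem~\ref{thm:pair}). This fails for receding pursuers. Our main proof does not use it.
\end{enumerate}

The main tool is the asymptotic phase of a limit cycle, a classical notion due to Winfree \cite{winfree} and Guckenheimer \cite{guck}. A related idea appears in \cite{rando}, where the time-to-go along a guidance field is used to schedule arrivals. Here the phase is written down explicitly and serves to certify separation, so no theorem from these works is needed.

\section{Problem Formulation}
\subsection{Kinematics of Relative Motion}
The model and notation follow \cite{rsc}. Pursuers $P_1,\dots,P_n$ are points moving in the plane at a common speed $v$. Pursuer $P_i$ has range $r_{iT}$ to a stationary target, line-of-sight angle $\theta_{iT}$, bearing angle $\sigma_i$, and lateral acceleration $a_i$, so that
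\begin{equation}\label{eq:kin}
\begin{gathered}
\dot r_{iT}=-v\cos\sigma_i,\qquad
\dot\theta_{iT}=-\frac{v\sin\sigma_i}{r_{iT}},\\
\dot\sigma_i=\frac{a_i}{v}+\frac{v\sin\sigma_i}{r_{iT}}.
\end{gathered}
\end{equation}
The distance between $P_i$ and $P_j$ is $r_{ij}$. We also write $d_{ij}=r_{iT}-r_{jT}$ and $\psi_{ij}=\theta_{iT}-\theta_{jT}$, the latter reduced to $[-\pi,\pi)$.

\subsection{Sense of Revolution}
As in \cite{rsc}, all pursuers revolve clockwise. The state space is thus the open set where $r_{iT}>0$ and $\sigma_i\in(0,\pi)$ for every $i$. We call a state in this set an \emph{admissible configuration} if its $n$ positions are distinct.

\subsection{Control Objectives}
Let $r_d$ be the desired radius and $e_i=r_{iT}-r_d$ the range error. The objectives are $e_i\to0$ for every $i$, and $r_{ij}(t)>0$ for all $i\ne j$ and $t\geq 0$. For a sensing range $r_s$, let
\[
\mathcal N_i=\{P_j:\ d_{ij}>0,\ \psi_{ij}<0,\ r_{ij}\le r_s\}.
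\]
The \emph{nearest colliding pursuer} of $P_i$ is the member of $\mathcal N_i$ with the least $d_{ij}$, ties being resolved by the largest $\psi_{ij}$. The set $\mathcal C_i$ consists of this pursuer, and is empty when $\mathcal N_i$ is empty.

\section{Convergence and Safety of the Self-organizing Guidance Law}
\subsection{Inter-Pursuer Behavior}
The safety condition in \cite{rsc} is $d_{ij}>0$ for $P_j\in\mathcal C_i$. That inequality holds by the definition of $\mathcal C_i$, so we read it as requiring a positive margin.

\begin{theorem}[Inter-pursuer safety]\label{thm:pair}
Let the pursuers start from an admissible configuration. Suppose that on $[0,t_f]$ all $a_i$ are bounded, $r_{iT}>0$, $\sigma_i\in(0,\pi/2)$, and $d_{ij}\ge d_0>0$ whenever $P_j\in\mathcal C_i$. Then no collision occurs on $[0,t_f]$.
\end{theorem}
\begin{proof}
By minimality, $d_{ij}\ge d_0$ for all $P_j\in\mathcal N_i$. Suppose that $P_i$ and $P_j$, with positions $p_i$ and $p_j$, first meet at time $t^*$ and range $r^*$. Shortly before $t^*$ we have $r_{ij}<\min\{d_0,r_s\}$. Hence $P_j\notin\mathcal N_i$ and $P_i\notin\mathcal N_j$, which forces $d_{ij}\psi_{ij}\ge0$.

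Put $q=p_i-p_j$ and $w=\dot p_i+\dot p_j$. In the polar frame at the collision point, $q=(d_{ij},r^*\psi_{ij})+o(|q|)$, while $w$ tends to a vector with two negative components. Thus $|q\cdot w|\ge\kappa|q|$ shortly before $t^*$, for some $\kappa>0$. Equal speeds give $\dot q\cdot w=0$, so
\[
\Big|\frac{d}{dt}(q\cdot w)\Big|=|q\cdot\dot w|\le\frac{\sup|\dot w|}{\kappa}\,|q\cdot w|.
\]
By Gronwall's inequality, the nonzero quantity $q\cdot w$ cannot reach zero at $t^*$, a contradiction.
\end{proof}

\begin{remark}
The conclusion fails for receding pursuers. Let two pursuers fly straight to a common point, arriving together with $\pi/2<\sigma_1<\sigma_2<\pi$. By \eqref{eq:kin}, $d_{12}>0$ and $\psi_{12}>0$ just before they collide, so $\mathcal C_1$ and $\mathcal C_2$ are both empty.
\end{remark}

\subsection{The Potential Function}
Given positive gains $\lambda_i,\eta_i,\Delta_i$, the potential of \cite{rsc} is $\lambda_ie_i^2/2$, plus $\eta_i\exp(-d_{ij}^2/2\Delta_i^2)$ when $\mathcal C_i=\{P_j\}$. Define the \emph{repulsion strength} $c_i=\eta_i/\Delta_i^2$ and
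\[
g_i(d)=c_i\,d\exp(-d^2/2\Delta_i^2).
\]
Set $G_i=g_i(d_{ij})$ and $H_i=g_i'(d_{ij})$ when $\mathcal C_i=\{P_j\}$, and $G_i=H_i=0$ when $\mathcal C_i$ is empty. The derivative of the potential in $e_i$ is then $\lambda_ie_i-G_i$. Since $|1-x^2|\ee^{-x^2/2}\le1$,
\begin{equation}\label{eq:GH}
0\le G_i\le c_iD_i,\qquad |H_i|\le c_i,
\end{equation}
where $D_i=\min\{r_s,\ e_i-\min_ke_k\}$. The main proof uses nothing else about the potential or the choice of neighbor.

\subsection{The Target Enclosing Guidance Law}
Let $z_i=\dot e_i+\lambda_ie_i$. The sliding variable of \cite{rsc} is $S_i=z_i-G_i$, and the guidance law is\footnote{One exponent of the law is printed in \cite{rsc} with $\sigma^2$ in place of $\Delta_i^2$. We follow the form used in the proof there.}
\begin{multline}\label{eq:law}
a_i=\frac1{\sin\sigma_i}\Big[-K_i\sign S_i-\frac{v^2\sin^2\sigma_i}{r_{iT}}\\
+(\lambda_i-H_i)\,v\cos\sigma_i\Big].
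\end{multline}
It is accompanied in \cite{rsc} by the conditions
\begin{equation}\label{eq:old}
K_i>c_iv\,(1-r_s^2/\Delta_i^2),\qquad \Delta_i>r_s.
\end{equation}
Like the proof in \cite{rsc}, we treat \eqref{eq:law} without saturation. Solutions are taken in Filippov's sense. The closed-loop field is measurable and locally bounded, so solutions exist locally and can be continued as long as they stay in a compact subset of the state space \cite[\S7]{filippov}.

The variable $S_i$ can jump when the neighbor changes. We work instead with $z_i$, which is continuous.

\begin{lemma}\label{lem:z}
Along every solution, for almost all $t$,
\begin{align*}
\dot z_i&\le-(K_i-c_iv)&&\text{if } z_i>c_iD_i,\\
\dot z_i&\ge K_i-c_iv&&\text{if } z_i<0.
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:kin}, $\ddot e_i=a_i\sin\sigma_i+v^2\sin^2\sigma_i/r_{iT}$, so \eqref{eq:law} gives
\begin{equation}\label{eq:z}
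\dot z_i=-K_i\sign(z_i-G_i)+H_i\dot e_i.
\end{equation}
Now use \eqref{eq:GH} and $|\dot e_i|\le v$. Each bound holds on an open set of states, so Filippov solutions inherit it.
\end{proof}

\begin{theorem}[Self-organizing enclosing]\label{thm:main}
Fix $n,v,r_d,r_s$ and an admissible initial configuration, and let $E=\max_i|e_i(0)|$. For all but countably many $\lambda>0$ with $\lambda E<v$, there are $c^*,K^*,\rho>0$ with the following property. If
\[
\lambda_i=\lambda,\qquad c_i\le c^*,\qquad K_i\ge K^*\qquad(1\le i\le n),
\]
then every solution of \eqref{eq:kin} and \eqref{eq:law} from this configuration exists for all $t\ge0$ with bounded accelerations, and
\begin{enumerate}
\item $r_{iT}\to r_d$ and $\sigma_i\to\pi/2$ exponentially;
\item $r_{ij}(t)\ge\rho$ for all $t\ge0$ and $i\ne j$;
\item each $\psi_{ij}$, $i\neq j$, has a nonzero limit modulo $2\pi$.
\end{enumerate}
\end{theorem}

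\begin{proof}
Choose units with $v=r_d=1$. Then
\[
\dot\theta_{iT}=-f(e_i,\dot e_i),\qquad f(x,u)=\frac{\sqrt{1-u^2}}{1+x},
\]
and the state space is given by $e_i>-1$, $|\dot e_i|<1$.

\textbf{Step 1: The phase.} For $x>-1$ with $\lambda|x|<1$, let
\[
\Phi(x)=\frac{\ln(1+x)}{\lambda}+\int_0^x\frac{\lambda s\,ds}{(1+s)\big(1+\sqrt{1-\lambda^2s^2}\big)}.
\]
This smooth function satisfies $\lambda x\Phi'(x)=1-f(x,-\lambda x)$. Define the phase of $P_i$ by $\varphi_i=\theta_{iT}+\Phi(e_i)$. Modulo $2\pi$, it is a function of position alone, and the same function for all pursuers. Since $\dot e_i=z_i-\lambda e_i$,
\begin{equation}\label{eq:phase}
\dot\varphi_i+1=f(e_i,-\lambda e_i)-f(e_i,\dot e_i)+\Phi'(e_i)z_i .
\end{equation}

Two pursuers with equal initial ranges have different initial phases, since their positions differ. For unequal initial ranges, $\varphi_i(0)-\varphi_j(0)$ is analytic in $\lambda\in(0,1/E)$ and unbounded as $\lambda\to0$. It therefore lies in $2\pi\mathbb Z$ for only countably many $\lambda$. Fix any $\lambda$ outside these exceptional sets. The initial phases are then at least $3\gamma$ apart modulo $2\pi$, for some $\gamma>0$.

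\textbf{Step 2: Convergence.} Since $\lambda E<1$, we can fix compact intervals $I\subset(-1,\infty)$ and $J\subset(-1,1)$ such that $-\lambda I\subset J$, the interior of $I$ contains $0$ and all $e_i(0)$, and the interior of $J$ contains all $\dot e_i(0)$. Let $\varepsilon>0$ be small, with $\lambda\varepsilon\le1/2$ and $(4+2/\lambda)\varepsilon<1$ to begin with, and put
\[
c^*=\frac{\varepsilon}{2(E+1)},\qquad K^*=\frac2\varepsilon+1.
\]
We claim that, as long as the solution exists,
\begin{equation}\label{eq:tube}
-b_i^-<z_i<b_i^+\quad\text{for all } i,
\end{equation}
where
\[
b_i^\pm(t)=\max\{\pm z_i(0),0\}\,\ee^{-t/\varepsilon}+\varepsilon\ee^{-\lambda t/2}.
\]
Note that $|z_i(0)|<2$, so $|\dot b_i^\pm|\le2/\varepsilon+1/4<K_i-c_i$.

The claim holds at time $0$. If it holds on $[0,t)$, integrating $\dot e_i=z_i-\lambda e_i$ gives
\begin{align}
|e_i(t)-e_i(0)\ee^{-\lambda t}|
&\le\int_0^t\ee^{-\lambda(t-s)}|z_i(s)|\,ds\notag\\
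&\le(4+2/\lambda)\,\varepsilon\,\ee^{-\lambda t/2}.\label{eq:e}
\end{align}
Thus $|e_k(t)|<(E+1)\ee^{-\lambda t/2}$ for all $k$, and so $c_iD_i(t)<\varepsilon\ee^{-\lambda t/2}\le b_i^+(t)$. If $z_i(t)=b_i^+(t)$, Lemma~\ref{lem:z} makes $z_i-b_i^+$ decrease just before $t$. This is impossible, as it is negative there and zero at $t$. The second bound of the lemma excludes $z_i(t)=-b_i^-(t)$ in the same way. Hence \eqref{eq:tube} has no first time of failure.

By \eqref{eq:tube}, $z_i(t)$ is within $\varepsilon$ of $\mu z_i(0)\ee^{-\lambda t}$ for some $\mu=\mu_i(t)\in[0,1]$. Together with \eqref{eq:e}, this gives
\begin{align*}
e_i(t)&=\ee^{-\lambda t}e_i(0)+O(\varepsilon),\\
\dot e_i(t)&=\ee^{-\lambda t}\big[\mu\dot e_i(0)-(1-\mu)\lambda e_i(0)\big]+O(\varepsilon),
\end{align*}
with implied constants depending only on $\lambda$. The leading terms are convex combinations of fixed interior points of $I$ and $J$, respectively. For small $\varepsilon$, therefore, $(e_i,\dot e_i)$ stays in $I\times J$. So the solution is global and \eqref{eq:law} is bounded. Assertion 1 follows from \eqref{eq:tube} and \eqref{eq:e}.

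\textbf{Step 3: Separation.} Let
\[
L=\max_{I\times J}|\partial_uf|+\max_I|\Phi'|,
\]
which does not depend on $\varepsilon$. By \eqref{eq:phase} and \eqref{eq:tube},
\[
\int_0^\infty|\dot\varphi_i+1|\,dt\le L\int_0^\infty|z_i|\,dt\le L(2+2/\lambda)\varepsilon .
\]
For small $\varepsilon$ this is at most $\gamma$. Any two phases then stay at least $\gamma$ apart modulo $2\pi$, and their difference converges. The phase is uniformly continuous on the compact annulus of positions with range error in $I$, which yields $\rho$ and assertion 2. Since $\Phi(e_i)\to0$, assertion 3 follows as well.
\end{proof}

\begin{remark}
These gains satisfy $K_i>c_iv$ and constrain $\eta_i,\Delta_i$ only through $c_i$, so they meet \eqref{eq:old} for any choice of $\Delta_i>r_s$. The clearance $\rho$ and the bound on $a_i$ depend on the configuration and the gains; we do not claim that they meet values prescribed in advance. Separation is due to the phase. The proof shows only that weak repulsion does not disturb it.
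\end{remark}

\section{Counterexamples}
We now show that \eqref{eq:old} alone guarantees neither objective. The proofs again use units with $v=r_d=1$.

\begin{proposition}[Collision]\label{prop:coll}
Let $n=3$, with any positive gains and any $r_s>0$. There is an admissible configuration, with $e_i>0$, $\sigma_i\in(0,\pi/2)$, and $S_i=0$ for all $i$, from which \eqref{eq:law} produces a collision in finite time.
\end{proposition}
\begin{proof}
Label the pursuers so that $\lambda_3\ge\lambda_2$. Consider the smooth system
\begin{gather*}
\dot e_1=-\lambda_1e_1,\qquad \dot\theta_{iT}=-f(e_i,\dot e_i)\quad(i=1,2,3),\\
\dot e_i=-\lambda_ie_i+g_i(e_i-e_{i-1})\quad(i=2,3).
\end{gather*}
At $t=0$, put both $P_2$ and $P_3$ at range error $h$ and angle $0$, and put $P_1$ at range error $h-h^2$ and angle $h$. For small $h>0$ we have, at that time, $-1<\dot e_1<0$ and
\[
-1<\dot e_3=-\lambda_3h<-\lambda_2h+g_2(h^2)=\dot e_2<0.
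\]
Hence $\dot d_{32}(0)<0<\dot\psi_{32}(0)$. Solve backward in time. On some interval $[-\tau,0)$ we have $e_i>0>\dot e_i$, all mutual distances are below $r_s$, and
\[
0<d_{32}<d_{31},\qquad \psi_{31}<\psi_{32}<0.
\]
So $\mathcal C_1=\emptyset$, $\mathcal C_2=\{P_1\}$, and $\mathcal C_3=\{P_2\}$ at and near these states, and $S_i\equiv0$ along the motion. Near it, \eqref{eq:z} reads $\dot S_1=-K_1\sign S_1$ and
\[
\dot S_i=-K_i\sign S_i+H_i\dot e_{i-1}\quad(i=2,3).
\]
For small $h$ and $\tau$, $|H_i\dot e_{i-1}|<K_i$. The motion is therefore the sliding solution of the closed loop. Started at $t=-\tau$, it ends with $P_2$ and $P_3$ at the same point.
\end{proof}

The argument in \cite{rsc} infers $d_{ij}>0$ from the sign of $\dot e_i$, although $\dot d_{ij}$ also involves $\dot e_j$. Here $P_1$ slows the approach of $P_2$ to the orbit, while the repulsion acting on $P_3$ vanishes as $d_{32}\to0$.

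\begin{proposition}[No convergence]\label{prop:ring}
Let $n\ge4$ and $2\pi r_d/(n-1)<r_s$. Suppose that $\lambda_i=\lambda$ and $K_i>c_iv$ for all $i$, and that $c_n>\lambda$. Let $P_1,\dots,P_{n-1}$ start equally spaced in angle, with a common range error $e_0\in[0,v/\lambda)$ and $z_i=0$. Let $P_n$ start with $e_n>e_0$ and $z_n\ge0$. Then no solution satisfies $e_n\to0$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:z} keeps every $z_i$ nonnegative. Put $y_i=e_i-e_0\ee^{-\lambda t}$, so that $\dot y_i=z_i-\lambda y_i$. Then $y_i\ge0$ for all $i$, and $y_n>0$. In particular, $D_i\le y_i$.

For $i<n$, let $M$ be the maximum of $z_i$ on $[0,t]$. On this interval $y_i\le tM$, so Lemma~\ref{lem:z} gives $M\le c_itM$. Thus $M=0$ if $t<1/c_i$. Repeating the argument gives $y_i\equiv0$ for all $i<n$. These pursuers share the same range at all times and remain equally spaced.

Suppose that $e_n\to0$, so that $y_n\to0$. At all large times, some $j<n$ satisfies $d_{nj}=y_n>0$, $-\pi<\psi_{nj}<0$, and $r_{nj}<r_s$. Then $S_n=z_n-g_n(y_n)$, and by \eqref{eq:z},
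\[
\dot S_n=-K_n\sign S_n+g_n'(y_n)\dot e_1 .
\]
As $K_n>c_n$, $S_n$ vanishes after a finite time. From then on, $\dot y_n=g_n(y_n)-\lambda y_n$. This is positive for small $y_n>0$ because $g_n'(0)=c_n>\lambda$, contradicting $y_n\to0$.
\end{proof}

\begin{remark}
Take $e_0=0$ and $\sigma_n(0)=\pi/2$, so that the configuration does not depend on the gains. The tuning advised in \cite[Remark~6]{rsc} asks that the repulsion dominate the attraction whenever it is active. Here this requires $c_n>\lambda$, and it holds if $c_n\exp(-r_s^2/2\Delta_n^2)>\lambda$. Adding it as a hypothesis therefore does not repair the theorem. Nor is the failure caused by the singularity of \eqref{eq:law}. If $\lambda e_n(0)\le c_nr_s<v$, then $z_n$ stays in $[0,c_nr_s]$ by Lemma~\ref{lem:z}, and hence so does $\lambda e_n$. Thus $|\dot e_n|\le c_nr_s<v$, and the solution is global.
\end{remark}

\section{Conclusions}
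The guidance law of \cite{rsc} does not guarantee safety or convergence under its stated gain condition. Without saturation, it achieves both from any admissible configuration once the gains are tuned to that configuration, with a generic admissible common convergence rate, large switching gains, and weak repulsion. A single bound on $\dot e_i+\lambda e_i$ gives convergence and keeps the phases of the pursuers apart, however often their neighbors change. By Proposition~\ref{prop:coll}, a guarantee for all admissible configurations with one set of gains would require a different law. Prescribed clearances and acceleration limits remain to be studied.

\end{document}
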